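# The Price of Not Asking: Sponsored Search Auctions with Unreported Allowances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the allowance utility model of Xu, Peng, Xu and Yang, a private allowance places each advertiser between a quasi-linear bidder and a value maximizer. We ask how many advertisers a truthful auction for $k$ slots must consult about their allowances in order to obtain good welfare. Throughout, randomized mechanisms are universally truthful.

Suppose that at most $q$ bidders are consulted and that no bidder can contribute more than a $1/\rho$ fraction of the optimal welfare, where $\rho=1$ is no restriction. We prove that the optimal approximation ratio is $(1+o(1))\ln K/\ln\ln K$ as $K=k/(q+\rho)\to\infty$. In particular, no mechanism whose outcome is independent of the allowances has a constant ratio, and in general markets $\Theta(k)$ consultations are necessary and sufficient for one. The upper bound asks each consulted bidder one yes/no question, while the lower bound lets her reveal her allowance exactly.

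For deterministic allowance-independent mechanisms in general markets, the optimal ratio is $(1+\sqrt{4k-3})/2$, up to a factor $1+\epsilon$. For every vector of click-through rates, we also determine the best ratio of randomized allowance-independent mechanisms within a factor $(e/(e-1))^2$.

## 1 Introduction

Advertisers in a sponsored search market do not share one objective. Some maximize value minus payment, and for them the VCG auction is truthful and efficient. Others maximize value as long as the payment does not exceed it, and for them the generalized second-price auction plays the same role, apart from ties [10]. In either population, one bid per advertiser is all that the auctioneer needs.

Mechanisms for mixed populations use more information. Lv et al. [8] let each bidder report which of the two classes she belongs to, and obtain a truthful 2-approximation. Xu, Peng, Xu and Yang [11] interpolate between the classes by giving each bidder an *allowance*, an amount of payment that she does not count as a cost. They obtain ratio $1+\epsilon$ for public allowances and about $62.86$ for private ones.

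For the private setting, they propose mechanisms whose allocation and payments are independent of the allowances. This is an attractive requirement, since the platform can keep its one-bid interface. Their single-slot auction meets it. So does their uniform-price auction, whose guarantee is a ratio of order $(k/\rho)^2$ in large markets. A similar robustness motivates anonymous pricing of a single item for mixed bidders [6].

The constant-factor mechanism of [11, Theorem 2] is independent in a weaker sense. Its prices ignore the allowances, but each buyer then picks her favorite slot, and this choice depends on her allowance. For example, offer click-through rates $1$ and $1/2$ at unit prices $3$ and $1$ to a bidder of value $4$. She takes the second slot if her allowance is $0$ and the first if it is $3$.

This paper asks whether that dependence is necessary, and how much of it is needed.

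### 1.1 Our Contributions

We let the auctioneer collect the bids and then *consult* some bidders about their allowances. A mechanism that consults nobody is *allowance-independent*.

- **The exact trade-off.** With $q$ consultations and large-market parameter $\rho\ge1$, the optimal ratio is $(1+o(1))\ln K/\ln\ln K$ as $K=k/(q+\rho)\to\infty$ (Theorem 3). The lower bound holds even if the values are i.i.d. from a known distribution and all true allowances are zero. The upper bound needs no prior. One of its ingredients is a 44-approximation that asks each winner at most one yes/no question (Lemma 6).

- **Deterministic mechanisms.** A deterministic allowance-independent mechanism is truthful exactly when it makes each bidder a single take-it-or-leave-it offer (Lemma 2). Its best possible ratio in general markets is $(1+\sqrt{4k-3})/2$, up to a factor $1+\epsilon$ (Theorem 1).

- **Given click-through rates.** Sending each bidder to a random slot and selling the slots separately is within a constant factor of the best allowance-independent mechanism, for every vector of rates (Theorem 2). For rates $j^{-\beta}$ with fixed $0<\beta<1$, the optimal ratio is $\Theta((\ln k)^{1-\beta})$ (Corollary 1).

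The case $q=0$ of Theorem 3 shows that the dependence on allowances in the constant-factor mechanism of [11] cannot be removed. It also improves the guarantee for allowance-independent mechanisms in large markets from $O((k/\rho)^2)$ to the optimal $(1+o(1))\ln(k/\rho)/\ln\ln(k/\rho)$, although our prices are not uniform.

All results concern universal truthfulness, the notion under which the randomized mechanisms of [11] are analyzed. The lower bounds do not cover truthfulness in expectation.

Trade-offs between information and welfare are known for auctions with few possible bids [3] and for matching with few value queries [2]. There, the missing information is needed to find a good allocation. Here the bids already identify the optimal allocation, and the allowances matter only for incentives.

### 1.2 Paper Organization

Section 2 defines the model. Section 3 treats allowance-independent auctions, and Section 4 proves the trade-off. Section 5 concludes.

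## 2 Preliminaries

There are $k$ slots with click-through rates (CTRs) $\alpha_1\ge\dots\ge\alpha_k\ge0$, where $\alpha_1>0$, and there are $n\ge k$ bidders. Each bidder gets at most one slot and each slot at most one bidder. Put $\alpha_j=0$ for $j>k$, and let $A_t=\sum_{j\le t}\alpha_j$.

**Allowance utilities [11].** Bidder $i$ has a private value $v_i>0$ per click and a private allowance $\gamma_i\in[0,\infty]$. Her utility for CTR $x$ and payment $p$ is

$$
u_i=\begin{cases}v_ix-(p-\gamma_i)^+&\text{if }p\le v_ix,\\-\infty&\text{otherwise.}\end{cases}
$$

Replacing a negative payment by zero changes no utility, so we assume $p\ge0$.

The welfare of an allocation is $\mathrm{ALG}=\sum_iv_ix_i$. Let $v_{(t)}$ be the $t$-th largest value and $y_t=v_{(t)}\alpha_t$, so that the optimal welfare is $\mathrm{OPT}=\sum_{t\le k}y_t$. An instance is *$\rho$-large* if $y_1\le\mathrm{OPT}/\rho$. Every instance is 1-large. A mechanism has ratio $c$ on a class of instances if $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/c$ on each of them.

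**Consultations.** A deterministic mechanism knows $n$ and the CTRs. Each bidder holds a report $(b_i,\gamma_i')$. The mechanism reads all bids $b_i$, adaptively consults some bidders by reading their $\gamma_i'$, and then chooses the outcome. Thus, if $i$ is not consulted on a profile, changing only $\gamma_i'$ does not change the outcome. All rules are assumed measurable.

**Definition 1.** A deterministic mechanism is *truthful* if, whatever the other reports are, reporting $(v_i,\gamma_i)$ maximizes the utility of bidder $i$ and makes it non-negative. A randomized mechanism is truthful if it is a distribution over deterministic truthful mechanisms. It *uses $q$ consultations* if on every profile it consults at most $q$ bidders in expectation. It is *allowance-independent* if it never consults anyone.

## 3 Allowance-Independent Auctions

This section proves two theorems, neither of which assumes a large market. Let $\phi_k=(1+\sqrt{4k-3})/2$, so that $\phi_k=1+(k-1)/\phi_k$.

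**Theorem 1.** *For every CTR vector and $\epsilon>0$, there is a deterministic truthful allowance-independent mechanism with ratio $(1+\epsilon)\phi_k$. For some CTR vector, no such mechanism has ratio below $\phi_k$.*

For randomized mechanisms, let $f$ range over the probability vectors on $[k]$ and define

$$
\Lambda(\alpha)=\max_f\ \min_{t\in[k]}\ \frac1{A_t}\sum_{j\le k}\alpha_j\min\{1,tf_j\}.\tag{1}
$$

This value and a maximizer can be computed by linear programming.

**Theorem 2.** *Fix the CTRs and $n\ge k$. For every $\epsilon>0$, some randomized truthful allowance-independent mechanism has ratio $(1+\epsilon)\frac{e}{e-1}\Lambda(\alpha)^{-1}$. None has ratio below $\frac{e-1}{e}\Lambda(\alpha)^{-1}$.*

### 3.1 Characterization

Consider any deterministic truthful mechanism, possibly with consultations. Fix a bidder and the reports of the others. Let $x(v)$ and $p(v)$ be her CTR and payment when she reports $(v,0)$, and put $U(v)=\int_0^vx(z)\,dz$. The next lemma identifies bids at which she must be consulted.

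**Lemma 1.** *The function $x$ is a non-decreasing step function, and $p(v)=vx(v)-U(v)$. If $x$ jumps at $\tau>0$, then the bidder is consulted on every report $(v,0)$ with*

$$
\tau-U(\tau)/\alpha_1<v<\tau.
$$

*Proof.* The truthful utility of type $(v,0)$ is $vx(v)-p(v)\ge0$. It is at least $vx(b)-p(b)$ for every $b$, because this quantity is either negative or the utility of reporting $(b,0)$. These are the usual quasi-linear incentive constraints. By Myerson's lemma [9], $x$ is non-decreasing and $vx(v)-p(v)-U(v)$ is constant. Since $0\le vx(v)-p(v)\le v\alpha_1$, letting $v\to0$ shows that the constant is zero. As $x$ takes finitely many values, it is a step function.

Let $a=x(\tau^+)$. A report $(b,0)$ with $b$ slightly above $\tau$ obtains CTR $a$ and pays $\tau a-U(\tau)$. For $v$ in the stated interval we have $(\tau-v)a<U(\tau)$, so this payment is below $va$. Type $(v,\infty)$ can therefore obtain utility $va$ by misreporting, and her truthful report must receive CTR at least $a$. But $x(v)<a$. The reports $(v,0)$ and $(v,\infty)$ thus lead to different outcomes, so the bidder is consulted. ∎

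**Lemma 2.** *A deterministic allowance-independent mechanism is truthful if and only if the following holds for every $i$ and $b_{-i}$. There is an offer $(a,c)$ with $a,c\ge0$ such that bidder $i$ gets CTR $a$ and pays $ca$ when $b_i\ge c$, and gets CTR $0$ and pays $0$ otherwise.*

*Proof.* Suppose that the mechanism is truthful. By Lemma 1, every jump $\tau$ has $U(\tau)=0$, so $x$ vanishes below it. Hence there is at most one jump. If there is none, then $x$ is constant and $p=0$, and we take $c=0$. Otherwise let $c$ be the jump and $a=x(c^+)$. Bids below $c$ pay $0$, and bids above $c$ pay $ca$. Type $(c,\infty)$ can afford the latter outcome, so $x(c)=a$ and $p(c)=ca$.

Conversely, consider an offer with $a>0$. Accepting it gives utility at least $(v_i-c)a\ge0$ if $v_i\ge c$, and $-\infty$ otherwise. The truthful bid is therefore optimal for every allowance. The case $a=0$ is trivial. ∎

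Up to boundary points, Lemma 2 can also be obtained by comparing Myerson's payments with the payments for value maximizers in [10, Theorem 3.1]. Section 4 needs the quantitative statement of Lemma 1.

### 3.2 Optimal Deterministic Mechanism

We handle ties by rounding bids, an idea taken from [7, 11]. Let $\bar b_i$ be $b_i$ rounded down to an integer power of $1+\epsilon$. The *rounded order* lists the bidders by decreasing $\bar b_i$, with ties broken in favor of the smaller index.

> **Algorithm 1: Rounded Auction** (bidder set $G$, slot set $T\neq\emptyset$, parameter $\epsilon$)
>
> 1. The first $\min\{|G|,|T|\}$ bidders of $G$ in the rounded order win.
> 2. List the winners by *index*, and give them the slots of $T$ from best to worst.
> 3. Charge each winner, per click, the smallest bid with which she would win. This price is $0$ if $|G|\le|T|$.

**Lemma 3.** *Algorithm 1 is truthful and allowance-independent.*

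*Proof.* Fix $i\in G$ and the other bids. If $|G|\le|T|$, she gets a fixed slot for free. Otherwise let $o$ be the $|T|$-th bidder of $G\setminus\{i\}$ in the rounded order. Bidder $i$ wins exactly when $b_i\ge c$, where $c=\bar b_o$ if $i<o$ and $c=(1+\epsilon)\bar b_o$ if $i>o$. Whenever she wins, the other winners are the first $|T|-1$ bidders of $G\setminus\{i\}$. Her slot is thus the same for all winning bids, and Lemma 2 applies. ∎

**Lemma 4.** *If, for every $t$, the first $t$ bidders in the rounded order receive expected total CTR at least $A_t/c$, then $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/((1+\epsilon)c)$.*

*Proof.* Let $\bar v_{(t)}$ be the $t$-th largest rounded value, with $\bar v_{(n+1)}=0$. Rounding is monotone, so $\bar v_{(t)}\ge v_{(t)}/(1+\epsilon)$ for $t\le n$. Summation by parts gives

$$
\mathbb E[\mathrm{ALG}]\ge\sum_{t\le n}(\bar v_{(t)}-\bar v_{(t+1)})\frac{A_t}{c}=\frac1c\sum_{t\le n}\bar v_{(t)}\alpha_t\ge\frac{\mathrm{OPT}}{(1+\epsilon)c}.\qquad∎
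$$

*Proof of Theorem 1.* Write $\phi=\phi_k$. Let $s$ be the number of slots with CTR at least $\alpha_1/\phi$, and run Algorithm 1 with $G=[n]$ and $T=[s]$. For $t\le s$, the first $t$ bidders receive total CTR at least $t\alpha_1/\phi\ge A_t/\phi$. For $t>s$ they receive $A_s$, and

$$
A_t\le A_s+(k-1)\alpha_1/\phi\le\phi A_s.
$$

Lemma 4 gives the upper bound.

The lower bound is trivial for $k=1$. For $k\ge2$, take CTRs $(1,1/\phi,\dots,1/\phi)$ and let all values be $1$. If nobody receives CTR $1/\phi$, the welfare is at most $1$, while $\mathrm{OPT}=\phi$. Otherwise some bidder receives CTR $1/\phi$. By Lemma 2 she keeps this CTR when her value rises to any $V>1$. The ratio is then at least $V/(V/\phi+k)$, which tends to $\phi$ as $V\to\infty$. ∎

### 3.3 Routing Auction

Randomization lets the auctioneer offer poor slots without permanently excluding any bidder from the good ones.

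> **Algorithm 2: Routing Auction** (probability vector $f$, parameter $\epsilon$)
>
> 1. Independently send each bidder to slot $j$ with probability $f_j$.
> 2. Sell each slot by Algorithm 1 among the bidders sent to it.

By Lemma 3, this mechanism is truthful and allowance-independent. Its analysis follows the pattern of ex-ante relaxations and the correlation gap [1, 12].

*Proof of Theorem 2.* Write $\Lambda=\Lambda(\alpha)$, and run Algorithm 2 with a maximizer $f$ of (1). Slot $j$ goes to one of the first $t$ bidders in the rounded order with probability

$$
1-(1-f_j)^t\ge(1-1/e)\min\{1,tf_j\}.
$$

For $t\le k$, these bidders thus receive expected total CTR at least $(1-1/e)\Lambda A_t$. The bound extends to $t>k$ because then $A_t=A_k$. Lemma 4 gives the upper bound.

For the lower bound, let $\mu$ range over the probability vectors on $[k]$, and put

$$
F(f,\mu)=\sum_{t\le k}\frac{\mu_t}{A_t}\sum_{j\le k}\alpha_j\min\{1,tf_j\}.
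$$

This function is continuous, concave in $f$ and linear in $\mu$. By the minimax theorem, some $\mu$ satisfies $F(f,\mu)\le\Lambda$ for every probability vector $f$. By monotonicity, the same holds whenever $f\ge0$ and $\sum_jf_j\le1$.

Give each bidder an independent uniform label $r_i\in[n]$. For a small $\xi>0$, let her value be

$$
v_i=\xi+\sum_{t\le k}\frac{\mu_t}{A_t}\mathbf 1[r_i\le t].
$$

Take any truthful allowance-independent mechanism, and let $a_i$ be the CTR offered to $i$ according to Lemma 2. It is independent of $r_i$. If a positive CTR $a$ is shared by $k_a$ slots, set

$$
f_j=\frac1{nk_a}\sum_i\Pr[a_i=a]
$$

for each of these slots. Set $f_j=0$ if $\alpha_j=0$. Then $\sum_jf_j\le1$. The expected number of bidders who have label at most $t$ and receive CTR $a$ is at most

$$
\min\Big\{k_a,\ \frac tn\sum_i\Pr[a_i=a]\Big\}=k_a\min\{1,tf_j\}.
$$

Hence $\mathbb E[\mathrm{ALG}]\le\xi A_k+F(f,\mu)\le\xi A_k+\Lambda$.

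Now let $D_t\le t$ be the number of labels in $[t]$ that occur, so that $\mathbb E[D_t]\ge(1-1/e)t$. Assign the slots in order of increasing label. The bidders with label at most $t$ then receive total CTR at least $A_{D_t}\ge A_tD_t/t$. Therefore $\mathbb E[\mathrm{OPT}]\ge1-1/e$. Letting $\xi\to0$ completes the proof. ∎

**Corollary 1.** *Fix $\beta\in(0,1)$ and let $\alpha_j=j^{-\beta}$ for $j\le k$. As $k\to\infty$, the optimal ratio of randomized truthful allowance-independent mechanisms is $\Theta((\ln k)^{1-\beta})$.*

*Proof.* Let $H=\sum_{j\le k}1/j$, and note that $A_t=\Theta(t^{1-\beta})$ for $t\le k$. Take $f_j=\frac12\mathbf 1[j=1]+\frac1{2jH}$. The sum in (1) is at least $\max\{1/2,A_{\lfloor t/(2H)\rfloor}\}=\Omega((t/H)^{1-\beta})$. Thus $\Lambda=\Omega(H^{\beta-1})$.

Conversely, let $\mu_t=1/(tH)$. For $0<z\le1$, splitting the sum at $t=1/z$ gives $\sum_{t\ge1}t^{\beta-2}\min\{1,tz\}=O(z^{1-\beta})$. By Hölder's inequality, every $f$ then satisfies

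$$
F(f,\mu)=O\Big(\frac1H\sum_jj^{-\beta}f_j^{1-\beta}\Big)=O(H^{\beta-1}).
$$

So $\Lambda=\Theta(H^{\beta-1})$, and Theorem 2 applies. ∎

## 4 Auctions with Few Consultations

Let $0\le q\le k$ and $1\le\rho\le k$ be integers. Define $\mathcal R(k,q,\rho)$ as the infimum of all $c$ with the following property: for every $n\ge k$ and every vector of $k$ CTRs, some randomized truthful mechanism uses $q$ consultations and has ratio $c$ on the $\rho$-large instances.

**Theorem 3.** *Let $K=k/(q+\rho)$. As $K\to\infty$,*

$$
\mathcal R(k,q,\rho)=(1+o(1))\frac{\ln K}{\ln\ln K},
$$

*uniformly in $k$, $q$ and $\rho$. When $K$ is bounded, so is $\mathcal R(k,q,\rho)$. The upper bounds are attained by mechanisms that always consult at most $q$ bidders and ask each of them one yes/no question.*

### 4.1 Lower Bound

The hard instance has $m$ levels of slots and values, and each level contributes about $1$ to the optimum. A single offer serves essentially one level, so single offers collect welfare about $1$ in total. A bidder who is served at several levels has a further jump in her allocation function, and by Lemma 1 this costs consultations. We spread the values so that no jump can be hidden in a gap of the distribution.

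**Lemma 5.** *If integers $m\ge1$ and $M\ge8$ satisfy $(mM^3)^{m+1}\le K$, then $\mathcal R(k,q,\rho)\ge(1-7/M)m$.*

*Proof.* Fix any $n\ge k$. Put $B=mM^2$ and $N=(q+\rho)mM^{m+1}$. For $r\in[m]$ define

$$
n_r=NB^r,\qquad a_r=M^{1-r},\qquad w_r=\frac1{n_ra_r}.
$$

Then $w_r/w_{r+1}=B/M>1$, and

$$
\sum_rn_r\le2NB^m=2mM(q+\rho)(mM^3)^m\le k.
$$

**The instance.** For each $r$ there are $n_r$ slots of CTR $a_r$. The remaining slots have CTR $0$. In particular, $\alpha_1=1$.

Let $Z$ be uniform on $(0,1)$ with probability $1/M$, and uniform on $(1-1/M,1)$ otherwise. Its density lies in $[1/M,M]$ throughout $(0,1)$, and $\mathbb E[Z]\ge1-1/M$.

The bidders are drawn independently. With probability $n_r/n$, a bidder has *level* $r$ and value $w_rZ$, for her own copy of $Z$. With the remaining probability, she is a *filler* of value $1/(M^2k)$. All allowances are $0$. Every value is at most $w_1=1/n_1$.

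**The optimum.** The number $X_r$ of level-$r$ bidders has mean $n_r$ and variance at most $n_r$. As $n_r\ge M^2$,

$$
\mathbb E[\min\{X_r,n_r\}]\ge n_r-\sqrt{n_r}\ge(1-1/M)n_r.
$$

Giving the slots of CTR $a_r$ to level-$r$ bidders in index order shows that $\mathbb E[\mathrm{OPT}]\ge m(1-1/M)^2$. An instance that is not $\rho$-large has $\mathrm{OPT}<\rho w_1\le1/M$. Therefore

$$
\mathbb E\big[\mathrm{OPT}\cdot\mathbf 1[\text{the instance is }\rho\text{-large}]\big]\ge(1-3/M)m.\tag{2}
$$

**Charging for supply.** Take a truthful mechanism that uses $q$ consultations. For the analysis only, attach a charge $\psi(a_l)=M/(Bn_l)$ to each slot of CTR $a_l$, and put $\psi(0)=0$. The charges of all slots sum to $mM/B=1/M$.

Let $g_i=v_ix_i-\psi(x_i)$ if $i$ is not a filler, and $g_i=0$ if she is. Fillers contribute at most $1/M^2$ to the welfare, so

$$
\mathrm{ALG}\le\frac1M+\frac1{M^2}+\sum_ig_i.\tag{3}
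$$

If bidder $i$ has level $r$ and receives CTR $a_l$, then

$$
g_i\le\frac{M^{r-l}-MB^{r-l-1}}{n_r}\le\frac{M^{r-l}}{n_r}\,\mathbf 1[r\le l]\le\frac1{n_r}.\tag{4}
$$

The middle inequality uses $B\ge M$.

**One bidder.** Condition on the coins of the mechanism and on all bidders except $i$. Let $x(\cdot)$ be her allocation function from Section 3.1, and let $\sigma$ be the conditional probability that she is consulted. We claim that, under this conditioning,

$$
\mathbb E[g_i]\le\frac1n\cdot\frac M{M-1}+\frac{\sigma}{(q+\rho)M}.\tag{5}
$$

Let $\tau$ be the last jump of $x$ in $(0,w_1)$, or $0$ if there is none. Let $d$ be the length of the set $\{v\in(0,\tau):x(v)>0\}$. Thus $x$ vanishes below $\tau-d$ and is constant on $(\tau,w_1)$. Put

$$
\theta=\frac d{\max\{\tau,w_m\}}.
$$

Values below $\tau-d$ contribute nothing to $\mathbb E[g_i]$, and neither do single points.

Consider values above $\tau$. If $x=0$ there, they contribute nothing. If $x=a_l$ there, then by (4) they contribute at most

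$$
\sum_{r\le l}\frac{n_r}n\cdot\frac{M^{r-l}}{n_r}\le\frac1n\cdot\frac M{M-1}.
$$

It remains to treat the interval $I=(\tau-d,\tau)$ when $d>0$. Every level $r$ satisfies $\Pr[w_rZ\in I]\le M\theta$, as the following two cases show.

- If $w_r\ge\tau$, the probability is at most $Md/w_r\le M\theta$.
- If $w_r<\tau$, then $\tau>w_m$, and the probability is at most $M\big(1-\frac{\tau-d}{w_r}\big)^+\le Md/\tau=M\theta$.

By (4), the interval $I$ contributes at most $mM\theta/n$.

We now bound $\theta$ in terms of $\sigma$. Since $U(\tau)\ge da_m$, Lemma 1 shows that $i$ is consulted whenever her value lies in $(\tau-da_m,\tau)$. Let $r$ be the largest level with $w_r\ge\tau$. Either $r=m$ or $w_{r+1}<\tau$, so $w_r\le(B/M)\max\{\tau,w_m\}$. The density of $w_rZ$ is at least $1/(Mw_r)$ on $(0,w_r)$, and $n_r\ge NB$. Hence

$$
\sigma\ge\frac{n_r}n\cdot\frac{da_m}{Mw_r}\ge\frac NnM^{1-m}\theta.
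$$

It follows that

$$
\frac{mM\theta}n\le\frac{mM^m}N\,\sigma=\frac\sigma{(q+\rho)M},
$$

which proves (5).

**Summing up.** Remove the conditioning and sum (5) over all bidders. The probabilities of being consulted add up to at most $q$, so (3) yields

$$
\mathbb E[\mathrm{ALG}]\le\frac M{M-1}+\frac2M+\frac1{M^2}\le1+\frac4M.
$$

By (2), the ratio on $\rho$-large instances is at least $m(1-3/M)/(1+4/M)\ge(1-7/M)m$. ∎

### 4.2 One-Question Auction

We next show that $q$ consultations recover a constant fraction of the welfare of the top $q$ slots.

**Lemma 6.** *For $1\le q\le k$, there is a randomized truthful mechanism with $\mathbb E[\mathrm{ALG}]\ge\frac1{44}\sum_{t\le q}y_t$. It consults at most $q$ bidders, each of whom answers one yes/no question and receives a slot.*

The random partition and the discounted prices below come from Algorithm 3 of [11]. The split into sold and unsold slots is the standard analysis of posted prices [4]. We add a pruning step, after which a bid leaves at most two candidates for the bidder's best option.

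> **Algorithm 3: One-Question Auction** (slots $1,\dots,q$)
>
> 1. Put each bidder in $L$ or $R$ by an independent fair coin. Bidders in $L$ get nothing.
> 2. Let $\ell_j$ be the $j$-th highest bid in $L$. The unit price $z_j$ of slot $j$ is the integer power of $2$ in $(\ell_j/4,\ell_j/2]$. If $|L|<j$, set $z_j=0$.
> 3. For each $i\in R$, in index order:
>    - Let $S$ be the set of unsold slots in $[q]$ with positive CTR, and start an empty menu.
>    - While $S\ne\emptyset$, choose a slot $j$ of highest CTR among those of lowest unit price in $S$. Append it to the menu, and delete from $S$ every slot of CTR below $2\alpha_j$.
>    - Let $s$ be the number of menu entries with unit price at most $b_i$. If $s=0$, sell her nothing. If $s=1$, sell her entry $1$. If $s\ge2$, ask whether she weakly prefers entry $s$ to entry $s-1$. Sell her entry $s$ if so, and entry $s-1$ otherwise.

In the formal model, the question is answered according to the report $(b_i,\gamma_i')$.

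*Proof of Lemma 6.* Every question is followed by a sale, so there are at most $q$ questions.

Write a menu as pairs $(a_1,c_1),(a_2,c_2),\dots$ of CTR and unit price. By construction, $a_{u+1}\ge2a_u$. Each iteration deletes all slots of the current lowest price, and prices are zero or powers of $2$. Hence $c_{u+1}>c_u$ and $c_{u+1}\ge2c_u$. Moreover, every unsold slot $j\le q$ with $\alpha_j>0$ is deleted in some iteration, and the entry $(a,c)$ appended in that iteration satisfies

$$
c\le z_j\qquad\text{and}\qquad a>\alpha_j/2.\tag{6}
$$

**Truthfulness.** A bidder's menu does not depend on her report. It therefore suffices to show that a truthful bidder of value $v$ receives a best option. Entries after $s$ have utility $-\infty$, and each entry $u\le s$ has utility between $(v-c_u)a_u\ge0$ and $va_u$. If $s\ge2$, then $c_{s-1}\le v/2$, so entry $s-1$ has utility at least $va_{s-1}/2$. This is at least $va_u$ for every $u\le s-2$. Hence entry $s$ or entry $s-1$ is optimal, whatever her allowance is.

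**Welfare.** Order all bidders by decreasing value, with ties broken by index. Let $J$ be the set of $j\le q$ such that $L$ and $R$ both have a $j$-th member in this order, and that of $R$ comes first. Put $W=\sum_{j\in J}\ell_j\alpha_j$.

The buyer of a sold slot $j\in J$ obtains value at least $z_j\alpha_j\ge\ell_j\alpha_j/4$. So the sold slots contribute at most $4\,\mathrm{ALG}$ to $W$.

Suppose that $j\in J$ is never sold and that $\alpha_j>0$. The $j$-th member of $R$ has value $v\ge\ell_j$, and her menu contains an entry satisfying (6). The value that she obtains is at least her utility, which is at least $(v-c)a\ge\ell_j\alpha_j/4$. Different slots $j$ correspond to different bidders, so the unsold slots also contribute at most $4\,\mathrm{ALG}$. Thus $W\le8\,\mathrm{ALG}$.

Now consider the bidder of rank $t$, where $2\le t\le q$. Suppose that she is in $L$ and that a strict majority of her $t-1$ predecessors are in $R$. Then her rank $j$ within $L$ belongs to $J$, and she contributes $v_{(t)}\alpha_j\ge y_t$ to $W$. This event has probability $1/4$ for even $t$ and at least $1/8$ for odd $t$. Since $y_t$ is non-increasing, pairing each even $t<q$ with $t+1$ gives

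$$
\mathbb E[W]\ge\frac3{16}\sum_{t=2}^qy_t,\qquad\text{and so}\qquad\mathbb E[\mathrm{ALG}]\ge\frac3{128}\sum_{t=2}^qy_t.
$$

Finally, Algorithm 1 with $G=[n]$, $T=\{1\}$ and $\epsilon=1/3$ obtains welfare at least $3y_1/4$. Run it with probability $1/33$, and run Algorithm 3 otherwise. Both coefficients become $1/44$. ∎

### 4.3 Final Mechanism

We spend the consultations on the top $q$ slots and use the Routing Auction to cover the lower ranks. Choose integers $B\ge2$ and $m>2B$ with $B^m\ge mK$. Set

$$
h=q+\lceil\rho/m\rceil,\qquad k_{-1}=0,\qquad k_l=hB^l\quad(0\le l\le m).
$$

Since $h\ge(q+\rho)/m$, we have $k_m\ge k$. For $0\le l<m$, let $T_l=\{k_{l-1}+1,\dots,k_l\}$, so that $|T_l|\ge k_l/2$. Define

$$
f_j=\frac1{m|T_l|}\quad(j\in T_l),\qquad D=\frac{m(m+1)}{m-2B}.
$$

> **Algorithm 4: Auction with $q$ Consultations**
>
> 1. With probability $D/(D+44)$, run Algorithm 2 with this $f$ and $\epsilon=1/m$. A bidder sent to an index above $k$ gets nothing.
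> 2. Otherwise, run the mechanism of Lemma 6, or sell nothing if $q=0$.

**Lemma 7.** *Algorithm 4 is truthful, asks at most $q$ bidders one yes/no question each, and has ratio $\frac m{m-1}(D+44)$ on $\rho$-large instances.*

*Proof.* The first two claims follow from Lemmas 3 and 6. We bound three parts of $\mathrm{OPT}=\sum_ty_t$ separately.

Let $h\le t\le k$, and choose $l\in\{0,\dots,m-1\}$ with $k_l\le t\le k_{l+1}$. Every slot of $T_l$ has CTR at least $\alpha_t$. In the first branch, the $t$-th bidder in the rounded order is sent to a slot of $T_l$ with probability $1/m$. She then loses only if one of her predecessors is sent to the same slot. By the union bound, this has probability at most

$$
k_{l+1}\cdot\frac2{mk_l}=\frac{2B}m.
$$

Her value is at least $v_{(t)}/(1+1/m)$, so her expected contribution is at least

$$
\frac1m\Big(1-\frac{2B}m\Big)\frac{y_t}{1+1/m}=\frac{y_t}D.
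$$

The first branch thus obtains expected welfare at least $\frac1D\sum_{t\ge h}y_t$. By Lemma 6, the second obtains at least $\frac1{44}\sum_{t\le q}y_t$.

Fewer than $\rho/m$ indices satisfy $q<t<h$. On a $\rho$-large instance, their terms sum to at most $\mathrm{OPT}/m$. Therefore

$$
\mathbb E[\mathrm{ALG}]\ge\frac{\sum_{t\le q}y_t+\sum_{t\ge h}y_t}{D+44}\ge\frac{1-1/m}{D+44}\,\mathrm{OPT}.\qquad∎
$$

*Proof of Theorem 3.* Let $\kappa=\ln K$, and suppose first that $K$ is large.

For the lower bound, take

$$
M=\lceil\ln\kappa\rceil,\qquad m=\Big\lfloor\frac\kappa{\ln(\kappa M^3)}\Big\rfloor-1.
$$

Then $m\le\kappa$, so $(mM^3)^{m+1}\le K$. Since $M\to\infty$ and $m=(1-o(1))\kappa/\ln\kappa$, Lemma 5 gives $\mathcal R\ge(1-o(1))\kappa/\ln\kappa$.

For the upper bound, take

$$
B=\Big\lceil\frac\kappa{(\ln\kappa)^2}\Big\rceil,\qquad m=\Big\lceil\frac{\kappa+\ln\kappa}{\ln B}\Big\rceil.
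$$

Then $m=(1+o(1))\kappa/\ln\kappa$, $B=o(m)$, and $B^m\ge\kappa K\ge mK$. Hence $D=(1+o(1))m$, and Lemma 7 gives $\mathcal R\le(1+o(1))\kappa/\ln\kappa$. All error terms depend on $K$ alone.

If $K\le K_0$ for a constant $K_0$, take $B=2$ and a fixed $m\ge5$ with $2^m\ge mK_0$. Lemma 7 then gives a constant ratio. ∎

## 5 Conclusion

Allowances do not appear in the welfare, but a universally truthful auction cannot ignore them at a constant loss. Ignoring them costs a factor $(1+o(1))\ln k/\ln\ln k$ with randomization, and about $\sqrt k$ without it. Consultations and market size are substitutes, since to leading order the optimal randomized ratio depends on them only through $q+\rho$.

We have not determined the trade-off for deterministic mechanisms with $q\ge1$. The lower bound of Theorem 1 uses the exact single-offer structure, which no longer holds once a consultation is allowed. The hat-guessing techniques used to derandomize digital-goods auctions [5] may help to keep most bids out of the intervals of Lemma 1. We have also not optimized the constant $44$, and the best ratio with one yes/no question per winner remains to be found.
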